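# An Exact Trade-off Between Labeled and Unlabeled Data in Social Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social machine learning, agents train decision statistics, freeze them, and pool them over a graph to classify a data stream. Existing guarantees require a labeled training set that grows with the complexity of the classifiers. This work determines how far that requirement can be lowered when each agent holds $U$ training features, only $N$ of which are labeled. If each agent has $M$ candidate models and the network logistic risk is at most $\log 2-\Delta$, the sharp threshold for consistent learning is
$$N\Delta+\log U=\log M .$$
Above the threshold, independent local training succeeds on every strongly-connected graph. Below it, no training rule, even a centralized one, has worst-case success probability above $1/2+o(1)$. For classes constrained by their Rademacher complexity, we locate the threshold within a factor $2\log2$, and exactly when labels are scarce. In particular, a number of labels independent of the classifier complexity suffices. We also show that the converse is a cost of freezing: a rule that adapts to the stream needs exponentially fewer unlabeled samples.

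## I. Introduction

Social learning lets a network of heterogeneous agents identify the hypothesis behind a stream of private observations. Each agent scores its newest observation, adds the score to its opinion, and averages the result with its neighbors. The classical score is a log-likelihood ratio, which is rarely available in practice.

Bordignon, Vlaski, Matta and Sayed [1] addressed this difficulty with Social Machine Learning (SML). Each agent fits a logit function to labeled data and debiases it by subtracting its training mean. They prove that the network learns the truth with high probability once the Rademacher complexity of the classifiers falls below a function of the target risk. The guarantee was extended to other losses and finite streams in [2], and to approximate optimization in [3], which also shows that the population mean is the best debiasing constant. These results give sufficient conditions for fully labeled training sets, and they all ask for more labels as the classifiers become more complex.

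Debiasing, however, uses no labels. It is therefore natural to ask how much of the training set must be labeled at all. Related questions arise in semi-supervised learning and in hypothesis testing.

In semi-supervised learning, labels are exponentially valuable when the class distributions can be identified from their mixture [4]. Without distributional assumptions, knowledge of the feature distribution can help for particular marginals [5], but it does not improve minimax excess-risk rates [6]. Closest to our constructions is the reduction in [7], which builds a list of models by guessing the labels of an unlabeled sample. It then selects one model, at a label cost logarithmic in the list size. Consistent social learning only needs a score whose two class means have the correct signs, and we will see that this allows the selection step to be skipped.

In likelihood-free testing [8], [9], labeled and unlabeled samples can also be traded. There, the unlabeled samples form the test sequence and come from a single class. Ours come from the mixture and are collected before the statistics are frozen. For linear models, it is also known that access to the feature covariance reduces the number of labels needed to detect a signal [10].

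The main contributions of this work are a converse for all ways of training frozen statistics and local training rules that match it. Together they give the exact threshold for finite classes. It has the form of a list-decoding theorem [11], in which each label supplies $\Delta$ nats and the number of training features is the list size. Under the Rademacher assumption of [1], we obtain the exact exponential growth rate of the number of features needed when labels are few. Finally, we exhibit an exponential gap between frozen statistics and statistics that adapt to the stream.

*Notation:* Logarithms are natural unless a base is shown. Function classes are taken to be countable, so that suprema are measurable. For $\theta\in[-1,1]$, we write
$$\mathsf I(\theta)\triangleq\tfrac{1+\theta}{2}\log(1+\theta)+\tfrac{1-\theta}{2}\log(1-\theta)=\sum_{j\ge1}\frac{\theta^{2j}}{2j(2j-1)} .$$
Thus $\mathsf I(1)=\log 2$, $\mathsf I(\theta)\le\theta^2\log2$, and $\mathsf I(\theta)/\theta^2\to1/2$ as $\theta\to0$.

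## II. Background

### A. Inference Problem

A network of $K$ agents seeks a true state $\gamma_0\in\{-1,+1\}$. Agent $k$ observes features $h_{k,i}\in\mathcal H_k$ that are i.i.d. over time with unknown law $L_k(\cdot|\gamma_0)$. The combination matrix $[a_{\ell k}]$ is left-stochastic and primitive, with Perron eigenvector $\pi$. Given bounded statistics $c_k:\mathcal H_k\to\mathbb R$, the agents run
$$\lambda_{k,i}=\sum_{\ell}a_{\ell k}\big(\lambda_{\ell,i-1}+c_\ell(h_{\ell,i})\big)\tag{1}$$
and decide according to the sign of $\lambda_{k,i}$. As recalled in [1], $\lambda_{k,i}/i$ converges almost surely to $X_{\gamma_0}$, where
$$X_\gamma\triangleq\sum_k\pi_k\,\mathbb E_{L_k(\gamma)}\,c_k(h).$$
When the statistics are trained, the *drifts* $X_{+1}$ and $X_{-1}$ are random. The probability of consistent learning is
$$P_c\triangleq\mathbb P(X_{+1}>0>X_{-1}).$$

### B. Social Machine Learning

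Each agent has $U$ training pairs $(h,\gamma)$, with $\gamma$ uniform and $h\sim L_k(\cdot|\gamma)$. It sees all the features but only the first $N$ labels, where $1\le N\le U$. The setting of [1] is $U=N$. The network-wide samples are i.i.d. over the sample index, and may be arbitrarily dependent across agents. Let $p_k$ be the feature marginal, and define
$$\eta_k(h)\triangleq\mathbb E[\gamma\,|\,h],\qquad \nu_k(g)\triangleq\mathbb E[\gamma g(h)].$$

A *training rule* is any measurable, possibly randomized map from the training data to $(c_1,\dots,c_K)$. It may depend on every part of the problem except the likelihoods. It is *local* if agent $k$ uses only its own data and does not use the graph.

Agent $k$ has a class $\mathcal F_k$ of logit functions. Its target risk and its Rademacher complexity are
$$\mathsf R^o_k\triangleq\inf_{f\in\mathcal F_k}\mathbb E\log(1+e^{-\gamma f(h)}),\qquad \rho_k(n)\triangleq\mathbb E\sup_{f\in\mathcal F_k}\Big|\frac1n\sum_{t=1}^n r_tf(h_t)\Big|,$$
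with independent $h_t\sim p_k$ and uniform signs $r_t$.

Throughout, $R\in(0,\log2)$ and $\beta>0$ are fixed. A problem is *admissible* if all logit functions satisfy $|f|\le\beta$ and $\sum_k\pi_k\mathsf R_k^o\le R$. It has *complexity* $\mathsf C>0$ if $\rho_k(n)\le C_k/\sqrt n$ for all $k$ and $n$, with $\sum_k\pi_kC_k\le\mathsf C$. We set
$$\Delta\triangleq\log2-R,\qquad b\triangleq-\log(e^R-1).$$
Since $\log(1+e^{-b})=R$, convexity gives $b\ge2\Delta$.

Let $\theta_R\in(0,1)$ solve $\mathsf I(\theta_R)=\Delta$. In the converse results we assume
$$\beta>\log\frac{1+\theta_R}{1-\theta_R}.\tag{2}$$
This means that the allowed range contains the true logit of a binary symmetric channel with risk $R$. It implies $\beta>b$.

For $U=N$, Theorem 2 of [1] guarantees $P_c\ge1-\varepsilon$ when
$$N>\frac{\big(\mathsf C+\beta\sqrt{\log(2/\varepsilon)/8}\big)^2}{\mathscr E(R)^2},\tag{3}$$
where $\mathscr E(R)\le\Delta/8$ is the solution of $8x=\log(1+e^{-4x})-R$.

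## III. Social Machine Learning with Few Labels

An idealized example shows why the number of labels need not depend on the complexity. Suppose that $\mathcal H_k$ is finite and $p_k$ is known. Let each agent memorize its labeled samples $(\tilde h_{k,t},\tilde\gamma_{k,t})$ and debias exactly:
$$c_k(h)=\sum_{t=1}^N\tilde\gamma_{k,t}\Big(\frac{\mathbb 1[h=\tilde h_{k,t}]}{p_k(\tilde h_{k,t})}-1\Big).$$
Because $L_k(h|\gamma)=p_k(h)(1+\gamma\eta_k(h))$, we have $\gamma X_\gamma=\sum_t\sum_k\pi_k\tilde\gamma_{k,t}\eta_k(\tilde h_{k,t})$. Moreover,
$$\mathbb E[e^{-\gamma\eta_k(h)}|h]=\cosh\eta_k-\eta_k\sinh\eta_k\le1-\eta_k^2/2,$$
while $\log2-\mathsf R_k^o\le\mathbb E\,\mathsf I(\eta_k)\le(\log 2)\,\mathbb E\eta_k^2$. Chernoff's bound and Jensen's inequality over $k$ give
$$1-P_c\le e^{-N\Delta/(2\log2)} .$$
Overfitting is therefore harmless when debiasing is exact. The strategy below exploits this observation with finitely many features.

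### A. Training Phase

Each agent first builds a *list* of $D$ functions $g_j:\mathcal H_k\to[-1,1]$, which we stack into a vector $\phi=(g_1,\dots,g_D)^\top$. It then uses three fresh, disjoint blocks of samples:

- $n$ labeled samples give $\hat\nu$, the empirical mean of $\gamma\phi(h)$;
- $m$ features give $\hat\Sigma$, the empirical mean of $\phi(h)\phi(h)^\top$;
- another $m$ features give $\bar\phi$, the empirical mean of $\phi(h)$.

All agents use the same sample indices for each block. The trained statistic is a debiased ridge regression on the whole list:
$$c_k(h)=\hat\nu^\top(\hat\Sigma+I_D)^{-1}\big(\phi(h)-\bar\phi\big).\tag{4}$$

### B. Prediction Phase

The agents run (1) unchanged. The next lemma shows that a longer list requires more features but no more labels.

**Lemma 1 (Consistency from Lists).** *Let $m\ge D$, and let $\mathcal G$ be a fixed set of agents with $\pi(\mathcal G)\triangleq\sum_{k\in\mathcal G}\pi_k>0$. Suppose that, for each $k\in\mathcal G$, with probability at least $1-q$ the list contains a function with $\nu_k(g)\ge\tau>0$. Then*
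$$1-P_c\le2q+\frac{16/\sqrt n+8\sqrt{D/m}}{\pi(\mathcal G)\,\tau^2}.$$

*Proof:* See Appendix A. ∎

## IV. Limits of Consistent Learning

### A. Finite Classes

For a finite class, each agent lists the $D$ models with the smallest empirical logistic risk. No other training rule has a better threshold.

**Theorem 1 (Exact Threshold).** *Fix $\kappa,\varepsilon\in(0,1)$ and consider admissible problems with $|\mathcal F_k|\le M$.*

*(a) There are a constant $N_0=N_0(R,\beta,\kappa,\varepsilon)$ and a local rule such that $P_c\ge1-\varepsilon$, for every $K$ and $\pi$, whenever $N\ge N_0$ and*
$$N\Delta+\log U\ge(1+\kappa)\log M .$$

*(b) Let $M\to\infty$ with $K=o(\log M)$ and*
$$N\Delta+\log U\le(1-\kappa)\log M .$$
*Then, for every $\pi$, every training rule has $P_c\le1/2+o(1)$ on some such problem whose training sets are independent across agents.*

*Proof:* See Appendix B. ∎

We now examine the role of each resource.

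*a) Labels.* For $U=N$, the sample complexity is $(1+o(1))\log M/\Delta$. With the standard bound $\mathsf C=\beta\sqrt{2\log(2M)}$, condition (3) asks for more than $128\beta^2\log M/\Delta^2$ labels.

*b) Unlabeled features.* Each doubling of $U$ replaces $(\log2)/\Delta$ labels. With a sufficiently large constant number of labels, $U=M^{1+o(1)}$ is the threshold.

*c) Role of the network.* The graph enters only through the average risk. The restriction on $K$ in (b) can be dropped if the training sets may be dependent, because giving all agents the same samples reduces the problem to $K=1$.

The converse follows from a lower bound for the simplest linear logits. Define
$$\mathsf r(a,\theta)\triangleq\tfrac{1+\theta}2\log(1+e^{-a})+\tfrac{1-\theta}2\log(1+e^{a}).$$

**Theorem 2 (Converse for Frozen Statistics).** *Fix $\theta,\kappa\in(0,1)$ and $a>0$ with $\mathsf r(a,\theta)<R$. Let $\mathcal H_k=\{-1,+1\}^M\cup\{0\}$, and let $\mathcal F_k$ consist of the $M$ coordinate functions multiplied by $a$. Suppose that $M\to\infty$, $K=o(\log M)$, and*
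$$N\,\mathsf I(\theta)+\log U\le(1-\kappa)\log M.\tag{5}$$
*For every $\pi$ and every training rule, there are likelihoods with $\mathsf R^o_k\le R$ for all $k$ such that, with independent training sets,*
$$\mathbb P(X_{+1}>0)-\mathbb P(X_{-1}>0)\le o(1).$$
*The bound is uniform over $\pi$ and the rule. In particular, $P_c\le1/2+o(1)$.*

*Proof:* See Appendix D. ∎

The idea is that the labels leave about $Me^{-N\mathsf I(\theta)}$ plausible models. We place the likelihoods on somewhat more than $U$ points. A frozen statistic is then a linear functional in about $U$ dimensions, and it can serve only about $U$ of those models. The points are given random masses, which defeats the memorization rule of Section III.

### B. Classes of Bounded Rademacher Complexity

For general classes, the agent builds its list by repeatedly guessing the labels of unlabeled features.

**Theorem 3 (Sample Complexity under a Rademacher Bound).** *Fix $\kappa,\varepsilon\in(0,1)$ and consider admissible problems of complexity $\mathsf C$.*

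*(a) There are a constant $N_0=N_0(R,\beta,\kappa,\varepsilon)$ and a local rule such that $P_c\ge1-\varepsilon$, for every $K$ and $\pi$, whenever $\min\{N,U/N\}\ge N_0$ and*
$$\max\{N+\log_2U,\;2\log U\}\ge(1+\kappa)\,\mathsf C^2/b^2 .$$

*(b) Let $\mathsf C\to\infty$ with $K=o(\mathsf C^2)$ and*
$$(2\log2)\,N+2\log U\le(1-\kappa)\,\mathsf C^2/b^2 .$$
*Then, for every $\pi$, every training rule has $P_c\le1/2+o(1)$ on some such problem whose training sets are independent across agents.*

*Proof:* See Appendix C. ∎

The two left-hand sides differ by a factor of at most $2\log2<1.39$. When $N_0\le N=o(\mathsf C^2)$, the threshold is exactly
$$\log U=\frac{\mathsf C^2}{2\log^2(e^R-1)} .$$
In this regime (3) gives no guarantee.

### C. Neural Networks

Consider multilayer perceptrons of fixed depth with $n_0$ bounded inputs and a Lipschitz activation that vanishes at zero. Suppose that the incoming weights of each unit have bounded $\ell_1$ norm. The proof of Proposition 2 in [1] gives $\mathsf C^2=O(\log n_0)$. By Theorem 3(a), a number of labels independent of $n_0$ suffices once $U$ is a large enough polynomial in $n_0$.

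Polynomial growth is necessary. A single layer whose weight bound exceeds $b$ contains the logits of Theorem 2 for suitable $a$ and $\theta$. For this architecture, $N=o(\log n_0)$ forces $U\ge n_0^{1-o(1)}$.

### D. The Cost of Freezing

The converse concerns statistics that are fixed before prediction starts, as in [1]–[3]. It fails for rules that may choose a model from the stream.

**Proposition 1 (Adapting to the Stream).** *Let $U>N$. There is a rule in which each agent observes $U-N$ stream samples and from then on feeds a locally computed constant into (1), with the following guarantee. On every admissible problem with $|\mathcal F_k|\le M$, and under either true state, all agents eventually decide correctly except with probability at most*
$$\frac1{\Delta^2}\Big(10\sqrt{\frac{\log(2M)}{U-N}}+\frac2{\sqrt N}\Big).$$

*Proof:* See Appendix E. ∎

With a constant number of labels, this rule needs $O(\log M)$ training features. Frozen statistics need $M^{1-o(1)}$.

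## V. Concluding Remarks

We have determined how labeled and unlabeled training data can be exchanged in social machine learning. The whole dependence on classifier complexity can be moved onto unlabeled features. With frozen statistics, the worst-case value of $U$ such features is $\log U$ nats.

As in [1], consistency here refers to an unlimited stream and computation is not restricted. The statistic (4) may have variance of order $D$, so a correct decision may take a long time to emerge. The finite-horizon trade-off remains open, as does the exact threshold in Theorem 3 when $N$ is of order $\mathsf C^2$.

## Appendix A: Proof of Lemma 1

We first condition on the lists and study one agent, dropping its index. Let $\nu=\mathbb E[\gamma\phi(h)]$ and $B=(\hat\Sigma+I_D)^{-1}$. We use a leave-one-out argument of the kind found in [12].

Let $(h_0,\gamma')$ be a fresh sample, $\phi_0=\phi(h_0)$, and $B'=(B^{-1}+\phi_0\phi_0^\top/m)^{-1}$. The Sherman–Morrison formula gives
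$$B\phi_0=(1+\phi_0^\top B\phi_0/m)\,B'\phi_0 .$$
The scalar factor is at most $2$, because $\|\phi_0\|^2\le D\le m$. Since $B'$ is symmetric in its $m+1$ features, every fixed vector $v$ satisfies
$$\mathbb E(v^\top B\phi_0)^2\le\frac{4m}{m+1}\,\mathbb E\,v^\top B'(B'^{-1}-I_D)B'v\le4\,\mathbb E\,v^\top Bv.\tag{6}$$

Let $s=\nu^\top B\nu$. Then $\mathbb Es=\mathbb E[\gamma'\nu^\top B\phi_0]$, so (6) gives $(\mathbb Es)^2\le4\,\mathbb Es$. Hence $\mathbb Es\le4$ and $\mathbb E(\nu^\top B\phi_0)^2\le16$. The Cauchy–Schwarz inequality also gives the deterministic bound
$$s\ge\max_j\frac{\nu_j^2}{(B^{-1})_{jj}}\ge\frac12\|\nu\|_\infty^2 .$$

Since $\mathbb E_{L(\gamma)}\phi=\mathbb E\phi+\gamma\nu$, we have
$$\gamma\,\mathbb E_{L(\gamma)}c=s+(\hat\nu-\nu)^\top B\nu+\gamma\,\hat\nu^\top B(\mathbb E\phi-\bar\phi).$$
The three blocks are independent, so the second term has second moment at most $16/n$. Applying (6) conditionally on $\hat\nu$, with $\|\hat\nu\|^2\le D$, the third has second moment at most $4D/m$.

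Consistency can fail only if the Perron average of the absolute values of these two terms reaches $\frac12\sum_k\pi_k\|\nu_k\|^2_\infty$. By Markov's inequality, this has conditional probability at most
$$\frac{8/\sqrt n+4\sqrt{D/m}}{\sum_k\pi_k\|\nu_k\|_\infty^2}.$$
Finally, the agents of $\mathcal G$ with unsuccessful lists have expected Perron mass at most $q\,\pi(\mathcal G)$. With probability at least $1-2q$, the denominator is therefore at least $\pi(\mathcal G)\tau^2/2$. ∎

## Appendix B: Proof of Theorem 1

*Part (a).* Choose $\delta\in(0,\Delta/4)$ such that
$$(1-3\delta)(1-3\delta/\Delta)\ge\frac{1+\kappa/2}{1+\kappa}.$$
Set
$$n=\lfloor\delta N\rfloor,\quad N_1=N-3n,\quad m=\lfloor(U-N)/2\rfloor+n,\quad D=\lceil m^{1-\delta}\rceil .$$
Then $N_1+n+2m\le U$ and $m\ge\delta U-2$. Labels in the two feature blocks are ignored.

For $f\in\mathcal F_k$, let $g_f=\tanh(f/2)$, so that
$$\log(1+\gamma g_f)=\log2-\log(1+e^{-\gamma f}).\tag{7}$$
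Let $\Lambda(f)$ be the product of $1+\gamma g_f(h)$ over the first $N_1$ samples. The agent lists the $D$ functions $g_f$ with the largest $\Lambda(f)$, padding with zeros if necessary.

Write $\Delta_k=\log2-\mathsf R_k^o$ and $\mathcal G=\{k:\Delta_k\ge\Delta-\delta\}$. From $\Delta\le\pi(\mathcal G)\log2+\Delta-\delta$ we obtain $\pi(\mathcal G)\ge\delta$.

Fix $k\in\mathcal G$ and a risk minimizer $f^\star$. By (7) and $\log(1+x)\le x$, we have $\nu_k(g_{f^\star})\ge\Delta_k\ge\delta$. The quantity in (7) ranges over an interval of length $\beta$. Hoeffding's inequality therefore gives
$$\log\Lambda(f^\star)\ge N_1(\Delta-2\delta)\tag{8}$$
except with probability $e^{-2N_1\delta^2/\beta^2}$.

Call $f$ *bad* if $\nu_k(g_f)<\delta$. A bad function has $\mathbb E\Lambda(f)\le e^{\delta N_1}$, so it reaches the level in (8) with probability at most $e^{-N_1(\Delta-3\delta)}$. If (8) holds and no listed function has $\nu_k(g)\ge\delta$, then at least $D$ bad functions reach that level. Hence Lemma 1 applies with $\tau=\delta$ and
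$$q=e^{-2N_1\delta^2/\beta^2}+\frac MD\,e^{-N_1(\Delta-3\delta)} .$$
By the choice of $\delta$, the logarithm of the last term is at most
$$-\frac{\kappa}{2(1+\kappa)}(N\Delta+\log U)+O(1).$$
Thus $q$, $1/n$ and $D/m$ all vanish as $N\to\infty$, uniformly in $M$, $U$, $K$ and $\pi$. This proves (a).

*Part (b).* By (2), we can choose $\theta>\theta_R$ so close to $\theta_R$ that $a=\log\frac{1+\theta}{1-\theta}\le\beta$ and $(1-\kappa)\mathsf I(\theta)\le(1-\kappa/2)\Delta$. Then $\mathsf r(a,\theta)=\log2-\mathsf I(\theta)<R$, and (5) holds with $\kappa/2$ in place of $\kappa$. Theorem 2 completes the proof. ∎

## Appendix C: Proof of Theorem 3

For part (a), we first show that a sufficiently long sequence of weakly informative labels yields a function correlated with the true label. We then show that one of $D$ random guesses behaves like such a sequence. The first step uses the random-playout predictor of [13], [14], and label guessing appears in [7]. All $o(1)$ terms are uniform as $N_0\to\infty$.

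*Parameters.* Let $S=\max\{N+\log_2U,\,2\log U\}$. Choose $0<\delta<\min\{1/5,b/4\}$ such that $(1-5\delta)(1+\kappa)(b-4\delta)^2\ge b^2$. Set
$$n=\lfloor\delta N\rfloor,\qquad m=\lfloor(U-N)/3\rfloor+n\ge\delta U-2 .$$
If $S=N+\log_2U$, take $\theta=1$ and $N_1=N-4n$. Otherwise, take $N_1=0$ and a fixed $\theta>0$ with $\theta^2/\mathsf I(\theta)\ge2(1-\delta)$. In both cases $N_1+n+3m\le U$. Define
$$u=\Big\lfloor\frac{(1-\delta)\log(U/N)}{\mathsf I(\theta)}\Big\rfloor,\qquad T=N_1+u,\qquad D=\big\lceil(U/N)^{1-\delta/2}\big\rceil .$$
Since $S\ge N$, we have $\log N=o(S)$. Consequently $\theta^2T\ge(1-5\delta)S$ for large $N_0$, and
$$\mathsf C\le(b-4\delta)\,\theta\sqrt T.\tag{9}$$

*The list.* For a sequence $z$ of $T$ pairs $z_t=(x_t,y_t)$ of features and signs, let
$$\Phi(z)=\sup_{f\in\mathcal F_k}\sum_{t=1}^Ty_tf(x_t).$$
A *null pair* is a fresh training feature with an independent uniform sign. In one trial, the agent forms $z$ from its first $N_1$ labeled samples followed by $u$ null pairs. It draws a sequence $z'$ of $T$ further null pairs and a uniform index $t$, and lists
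$$g_t(x)=\frac{\Phi\big(z_{<t},(x,+1),z'_{>t}\big)-\Phi\big(z_{<t},(x,-1),z'_{>t}\big)}{2\beta}\in[-1,1].$$
It performs $D$ trials. They use $D(u+T)=o(U)$ features, which fit in one block of size $m$. In particular, $D/m=o(1)$.

*Informative agents.* Let $\nu_k^\star=\sup_{f\in\mathcal F_k}\nu_k(f)\le\beta$. Jensen's inequality gives $R\ge\log(1+e^{-\sum_k\pi_k\nu_k^\star})$, so $\sum_k\pi_k\nu^\star_k\ge b$. Define
$$\mathcal G=\{k:\nu_k^\star\ge3\delta+(b-4\delta)C_k/\mathsf C\}.$$
Then $b\le\beta\pi(\mathcal G)+b-\delta$, so $\pi(\mathcal G)\ge\delta/\beta$. Fix $k\in\mathcal G$ and $f^\star\in\mathcal F_k$ with $\nu_k(f^\star)\ge\nu_k^\star-\delta$. By (9),
$$\theta T\nu_k(f^\star)-C_k\sqrt T\ge2\delta\theta T.\tag{10}$$

*Informative labels.* Suppose for now that $z$ has the *planted law*, under which its pairs are i.i.d. with $x_t\sim p_k$ and $\mathbb E[y_t|x_t]=\theta\eta_k(x_t)$. Let $V_t=\mathbb E_{z'}\Phi(z_{\le t},z'_{>t})$. Then
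$$V_0\le C_k\sqrt T,\qquad V_T\ge\sum_ty_tf^\star(x_t),\qquad|V_t-V_{t-1}|\le2\beta .$$
As a function of the sign $y_t$, the quantity $\Phi(z_{\le t},z'_{>t})$ is affine with slope $\beta g_t(x_t)$. Therefore
$$\mathbb E[V_t-V_{t-1}\,|\,z_{<t}]=\theta\beta\,\mathbb E_{z'}\nu_k(g_t).$$
The martingale part of $V_T-V_0$ has variance at most $4\beta^2T$. The sum $\sum_ty_tf^\star(x_t)$ has mean $\theta T\nu_k(f^\star)$ and variance at most $\beta^2T$. By (10) and Chebyshev's inequality, the event
$$\mathcal E=\Big\{z:\ \frac1T\sum_t\mathbb E_{z'}\nu_k(g_t)\ge\frac\delta\beta\Big\}$$
has planted probability at least $1-9\beta^2/(\delta^2\theta^2T)=1-o(1)$. Set $\tau=\delta/(2\beta)$. Because $\nu_k(g_t)\le1$, a trial with $z\in\mathcal E$ yields $\nu_k(g_t)\ge\tau$ with probability at least $\tau$.

*Guessed labels.* The first $N_1$ pairs do have the planted law, since $\theta=1$ whenever $N_1>0$. With probability $1-o(1)$, they are such that $\mathcal E$ has conditional planted probability at least $3/4$. Fix such pairs.

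For the last $u$ pairs, the planted-to-null log-likelihood ratio is $\sum_t\log(1+\theta y_t\eta_k(x_t))$. Under the planted law its mean is at most $u\,\mathsf I(\theta)$. Its variance is at most $u$, because $x\log^2x\le1$ on $[0,2]$. It thus exceeds $u\,\mathsf I(\theta)+2\sqrt u$ with probability at most $1/4$. Changing measure, each actual trial has $z\in\mathcal E$ with probability at least $\frac12e^{-u\mathsf I(\theta)-2\sqrt u}$.

The trials are conditionally independent, so all of them fail with probability at most
$$\exp\Big(-\frac\tau2(U/N)^{\delta/2}e^{-2\sqrt u}\Big)=o(1),$$
where we used $u=O(\log(U/N))$. Lemma 1 now proves (a).

*Part (b).* Choose $a\in(b,\beta]$ with $(1-\kappa)a^2<(1-\kappa/2)b^2$. Since $\mathsf r(a,1)<R$, there is $\theta<1$ with $\mathsf r(a,\theta)<R$. Take $M=\lfloor\frac12e^{\mathsf C^2/(2a^2)}\rfloor$. By (13), the class of Theorem 2 satisfies
$$\rho_k(n)\le a\sqrt{2\log(2M)/n}\le\mathsf C/\sqrt n .$$
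Since $\mathsf I(\theta)\le\log2$, condition (5) holds with $\kappa/2$ for large $\mathsf C$. Theorem 2 completes the proof. ∎

## Appendix D: Proof of Theorem 2

The proof has four steps. We draw the likelihoods at random, pass to a nearby experiment with a simple posterior, remove the effect of the labeled points, and control the remaining points by counting halfspaces. Hiding information behind points of unequal mass is a familiar device in closeness testing [15].

Set
$$W=K^{1/4}(\log M)^{3/4},\quad\omega=e^{-W},\quad T=\lceil Ue^{5W}\rceil,\quad s=-\log(1-\theta).$$
Condition (5) gives $N=O(\log M)$, so
$$W=o(\log M),\qquad NK=o(W^2),\qquad\omega NK=o(1).\tag{11}$$

**Step 1: Random likelihoods.** The construction is repeated independently at each agent, and we drop the agent index. Define two probability densities on $[-W,W]$:
$$q(\zeta)=\frac3{2W}\Big(1-\frac{|\zeta|}W\Big)^2,\qquad q_0(\zeta)=\frac{e^{-\zeta}q(\zeta)}Z,$$
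where $Z\le e^W$ is the normalizing constant. Draw independently a uniform index $J\in\{1,\dots,M\}$, uniform points $z_1,\dots,z_T\in\{-1,+1\}^M$, and $\zeta_1,\dots,\zeta_T\sim q_0$. We call the indexed points *atoms* and give them masses
$$\xi_i=(1-\omega)Ze^{\zeta_i}/T .$$
Then $\mathbb E\xi_i=(1-\omega)/T$ and $\xi_i\le\omega^3/U$.

The sum $Y_\gamma=\sum_i\xi_i(1+\gamma\theta z_{iJ})$ has mean $1-\omega$ and variance at most $4\omega^3$. Call the draw *valid* if $Y_{+1},Y_{-1}\in[1-2\omega,1]$. By Chebyshev's inequality, validity fails with probability at most $8\omega$. For a valid draw, define
$$L(\cdot|\gamma)=\sum_{i=1}^T\xi_i(1+\gamma\theta z_{iJ})\,\delta_{z_i}+(1-Y_\gamma)\,\delta_0,$$
where $\delta_z$ is the point mass at $z$. The feature marginal gives mass $\xi_i$ to atom $i$ and mass at most $2\omega$ to the origin. The $J$-th logit therefore has risk at most $\mathsf r(a,\theta)+2\omega\le R$ for large $M$. It suffices to prove the bound on average over valid draws.

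**Step 2: A nearby experiment.** We record the atom from which each sample is drawn. Call an outcome *regular* if, at every agent, the draw is valid, the labeled samples fall on $N$ distinct atoms, and no unlabeled sample falls on any of those atoms. The probability of an irregular outcome is at most
$$K\big(8\omega+2\omega N+NU\cdot\omega^3/U\big)\le11\omega NK .$$

Define a second experiment $\mathbb Q$, again independently across agents:

- $J$ and the points $z_i$ are drawn as before.
- The labeled atoms $i_1,\dots,i_N$ are uniform distinct indices, and the $t$-th label equals $\gamma$ with probability $(1+\gamma\theta z_{i_tJ})/2$.
- The variables $\zeta_i$ are independent, with density $q$ at labeled atoms and $q_0$ elsewhere.
- Each unlabeled sample falls on atom $i\notin\{i_1,\dots,i_N\}$ with probability $\xi_i$, and on the origin otherwise. If these masses sum to more than one, it falls on the origin.

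On regular outcomes, the density of $\mathbb Q$ dominates that of the original experiment. Indeed, $q_0(\zeta_i)\xi_i\le q(\zeta_i)/T$, each sequence of distinct indices has $\mathbb Q$-probability at least $T^{-N}$, and an unlabeled sample is at least as likely to fall on the origin under $\mathbb Q$. Hence $\mathbb Q$ is within total variation $11\omega NK=o(1)$ of the original experiment conditioned on validity.

From now on we work under $\mathbb Q$. The drifts are defined on all outcomes by the formula that holds for valid draws:
$$X_\gamma=\sum_k\pi_k\Big[c_k(0)+\sum_i\xi_{ki}(1+\gamma\theta z_{kiJ_k})\big(c_k(z_{ki})-c_k(0)\big)\Big].\tag{12}$$

Let $\mathcal D$ collect all variables, including the randomness of the rule, except for the indices $J_k$ and the masses of the labeled atoms. The statistics $c_k$ are determined by $\mathcal D$. Given $\mathcal D$, the omitted variables are mutually independent. The omitted $\zeta$'s have density $q$, and each agent's index has posterior
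$$w_j=\frac{\Lambda_j}{\sum_{j'}\Lambda_{j'}},\qquad\Lambda_j=\prod_{t=1}^N(1+\tilde\gamma_t\theta z_{i_tj}),$$
where $\tilde\gamma_t$ are its labels.

**Step 3: The labeled atoms.** Obtain $X'_\gamma$ from (12) by replacing the factor $1+\gamma\theta z_{kiJ_k}$ with $1$ at every labeled atom. Given $\mathcal D$ and all $J_k$, these factors merely translate $NK$ independent variables $\zeta$, each by at most $s$.

The function $\sqrt q$, extended by zero, is absolutely continuous, and its derivative has squared $L^2$ norm $3/W^2$. Each translation therefore changes $\sqrt q$ by at most $3s^2/W^2$ in squared $L^2$ distance. This squared Hellinger distance is subadditive over products, and its square root bounds total variation. By (11),
$$\big|\mathbb Q(X_\gamma>0)-\mathbb Q(X'_\gamma>0)\big|\le s\sqrt{3NK}/W=o(1).$$

**Step 4: The remaining atoms.** Let $y_{kj}\in\{-1,+1\}^{T-N}$ collect the $j$-th coordinates of the other atoms of agent $k$. We can write
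$$X'_\gamma=x_0+\gamma\sum_k\langle v_k,y_{kJ_k}\rangle,$$
where $x_0$ and the vectors $v_k$ are determined by $\mathcal D$. Reverse the signs of the $K$ summands one at a time, conditioning each time on $\mathcal D$ and the indices of the other agents. This gives
$$\mathbb Q(X'_{+1}>0)-\mathbb Q(X'_{-1}>0)\le K\,\mathbb E\sup_H\sum_{j=1}^Mw_j\big(\mathbb 1[y_j\in H]-\mathbb 1[-y_j\in H]\big).$$
The expectation refers to a single agent, and $H$ ranges over the sets $\{y:x+\langle v,y\rangle>0\}$.

Split the sum according to whether $w_j$ exceeds $w^\star=e^{N\mathsf I(\theta)+2W}/M$.

The large weights contribute at most $\mathbb Q(w_J>w^\star)$. The average $\bar\Lambda=M^{-1}\sum_j\Lambda_j$ is the density of the labeled points and labels with respect to the uniform law, so $\mathbb Q(\bar\Lambda\le\omega)\le\omega$. Moreover, $\log\Lambda_J$ is a sum of $N$ i.i.d. terms with mean $\mathsf I(\theta)$ and magnitude at most $s$. Since $w_J=\Lambda_J/(M\bar\Lambda)$, Chebyshev's inequality gives
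$$\mathbb Q(w_J>w^\star)\le\omega+Ns^2/W^2 .$$

For the small weights, note that the vectors $y_j$ are i.i.d. uniform and independent of $w$. Replacing each $y_j$ by $r_jy_j$, with independent uniform signs $r_j$, preserves the law and multiplies the $j$-th summand by $r_j$. Now condition on $w$ and the vectors $y_j$. By Sauer's lemma, the sets $H$ produce at most $(2M+1)^T$ patterns on the points $\pm y_j$. Each resulting vector of summands has squared norm at most $w^\star$. By (13), the small weights contribute at most $\sqrt{2w^\star T\log(2M+1)}$.

Condition (5) gives $w^\star T\le2e^{7W}M^{-\kappa}$. Altogether,
$$\mathbb Q(X'_{+1}>0)-\mathbb Q(X'_{-1}>0)\le K\omega+\frac{s^2NK}{W^2}+2K\sqrt{e^{7W}M^{-\kappa}\log(2M+1)},$$
which is $o(1)$ by (11). Steps 2 and 3 transfer this bound to the average over valid draws, and hence to at least one of them. The last claim follows from $2P_c\le\mathbb P(X_{+1}>0)+1-\mathbb P(X_{-1}>0)$. ∎

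## Appendix E: Proof of Proposition 1

For each $g_f=\tanh(f/2)$ with $f\in\mathcal F_k$, let $d(g_f)$ be its mean over the first $U-N$ stream samples minus its mean over the unlabeled training features. The agent selects a maximizer $\hat g$ of $|d|$. It then feeds $x_k=d(\hat g)\,\hat\nu(\hat g)$ into (1), where $\hat\nu(g)$ is the mean of $\gamma g(h)$ over its labeled samples. The drift is $\sum_k\pi_kx_k$.

Let $e_k=\max_f|d(g_f)-\gamma_0\nu_k(g_f)|$ and $\tau_k=\max_f|\nu_k(g_f)|$. Hoeffding's lemma and (13) give
$$\mathbb Ee_k\le2\sqrt{\log(2M)/(U-N)} .$$
We have $|\nu_k(\hat g)|\ge\tau_k-2e_k$, $\tau_k\le1$ and $|d|\le2$. It follows that
$$\gamma_0x_k\ge\tau_k^2-5e_k-2\,|\hat\nu(\hat g)-\nu_k(\hat g)| .$$
Since $\hat g$ is independent of the labeled samples, the last absolute value has mean at most $1/\sqrt N$. By (7), $\sum_k\pi_k\tau_k\ge\Delta$, and hence $\sum_k\pi_k\tau_k^2\ge\Delta^2$. Averaging over $k$ and applying Markov's inequality proves the claim. ∎

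## Appendix F: Auxiliary Results

We use two standard facts, both of which can be found in [16].

*Maximal inequality.* If $\mathbb Ee^{tG_j}\le e^{t^2\sigma^2/2}$ for all real $t$ and $j=1,\dots,Q$, then
$$\mathbb E\max_{j\le Q}G_j\le\sigma\sqrt{2\log Q}.\tag{13}$$
This applies to sums $\sum_ir_iv_i$ with independent uniform signs $r_i$ and $\|v\|\le\sigma$.

*Sauer's lemma for halfspaces.* The sets $\{y\in\mathbb R^d:x+\langle v,y\rangle>0\}$ cut out at most $(n+1)^{d+1}$ subsets of any $n$ points.
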